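# Power-Seeking Across All IID Priors Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Turner et al. (2021) show that certain symmetries of a Markov decision process (MDP) make one state more powerful than another, or one set of outcomes more likely to be optimal. In particular, their conclusions hold for every prior that draws state rewards independently and identically (IID) from a bounded continuous distribution. We prove that their sufficient conditions cannot be improved to an effective characterization of these IID conclusions. For finite deterministic MDPs with average reward, it is undecidable whether one state has at least as much POWER as another under every such prior. Comparing the optimality probabilities of two outcome sets is also undecidable there, even when swapping two states carries one set onto the other. With stochastic transitions, no algorithm can even distinguish an action that is favored 99 to 1 over another under every such prior from one that is disfavored 99 to 1 under some prior. This last obstruction disappears under the disjoint-support hypothesis of Turner et al., which makes the worst-case share of optimality probability computable to any accuracy.

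## 1 Introduction

When does the structure of an environment determine what a goal-directed agent is likely to do? Turner et al. (2021) give sufficient conditions. If the options at one state contain a relabeled copy of the options at another, the first state tends to have more POWER. Their main theorem makes a similar comparison of optimality probabilities. It needs a second hypothesis: the compared outcomes must not overlap with the agent's other non-dominated outcomes.

These conditions are restrictive, and Turner et al. ask about option sets that are only approximately similar. One might hope to keep weakening the hypotheses until they become necessary. IID priors are a natural place to try, since they favor no state and turn each orbit-level tendency into an ordinary inequality.

We show that this cannot be completed. Throughout, priors are IID, bounded and absolutely continuous.

- **POWER.** Whether one state has at least as much POWER as another under all priors is undecidable. This holds for deterministic MDPs at $\gamma=1$, however close they are to satisfying the copy hypothesis (theorem 5.1).
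- **Optimality probability.** Keep the copy hypothesis of the main theorem and remove the overlap hypothesis. Whether the conclusion holds for all priors is then undecidable, again for deterministic MDPs (theorem 6.1).
- **Strength of the tendency.** With stochastic transitions and no overlap hypothesis, the worst-case share of optimality probability admits no nontrivial approximation (theorem 6.3). With that hypothesis, it can be approximated arbitrarily well (proposition 6.4).

These are worst-case results about constructed environments. Appendix A contains the proofs.

## 2 Related work

Turner and Tadepalli (2022) strengthen the original theorems. They show that multiple suitable symmetries give larger odds, and they cover decision rules other than optimization. Thorstad (2026) questions what such theorems establish about AI risk. Our lower bounds apply to any effectively checkable sufficient condition, including conditions not yet proposed. Piribauer and Baier (2023) prove Positivity-hardness results for MDPs with given rewards. In our setting planning is easy, and the difficulty comes from quantifying over priors.

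Hatami and Norine (2011) reduce Hilbert's tenth problem to inequalities between graph densities. Acevedo et al. (2023) adapt this to symmetric functions in several groups of variables, and Debus and Schabert (2026) settle the case of one group. Our lemma A.1 is a variant of the latter result, with witnesses of even multiplicity. Those works allow arbitrary graphs or spectra. Our deterministic MDPs have access only to threshold graphs $\{x+\gamma y\le t\}$, and only to averages over the threshold $t$. The new steps are to hide a prescribed spectrum in a threshold graph and to keep the other thresholds from masking it. The first step uses the tridiagonal inverse familiar from the theory of Stieltjes strings.

Distribution-free inequalities for IID variables include the 123 theorem of Alon and Yuster (1995) and the problems of Bellec and Fritz (2024). Proposition 6.4 applies the sampling argument in the latter paper, which is credited there to Lacker and Sawin. That argument gives additive approximations, whereas theorem 6.3 rules out multiplicative ones. Theorem 6.3 rests on the undecidability of subgroup tests (Bowen et al., 2024, 2025).

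## 3 IID priors turn tendencies into inequalities

We consider finite rewardless MDPs with rational transition probabilities and state set $\mathcal S$. Rewards are vectors $r\in\mathbb R^{\mathcal S}$. The *recurrent state distributions* $\mathrm{RSD}(s)$ are the long-run state frequencies of the stationary deterministic policies started at $s$. An RSD is *non-dominated* if it uniquely maximizes $d^\top r$ for some $r$.

**Definition 3.1 (Prior).** A *prior* is a distribution $X$ on $\mathbb R$ with a density and bounded support. Under $X$, each state receives an independent reward drawn from $X$.

**Definition 3.2 (POWER and optimality probability; Turner et al., 2021).** For $\gamma\in(0,1)$,
$$\mathrm{POWER}_X(s,\gamma)=\tfrac{1-\gamma}{\gamma}\,\mathbb E\,[V_r^*(s,\gamma)-r(s)],\qquad \mathrm{POWER}_X(s,1)=\mathbb E\max_{d\in\mathrm{RSD}(s)}d^\top r .$$
For $D\subseteq\mathrm{RSD}(s)$, let $\mathbb P_X(D)$ be the probability that some element of $D$ attains the last maximum.

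Say that $D$ *contains a copy* of $D'$ if $\phi\cdot D'\subseteq D$ for an involution $\phi$ of the states. Call $D,D'$ *isolated* if no element of $D\cup D'$ shares support with a non-dominated RSD outside $D\cup D'$. An IID distribution is fixed by every permutation. Therefore proposition 6.12 and theorem 6.13 of Turner et al. give the following for every prior $X$.

1. If $\mathrm{RSD}(s)$ contains a copy of the non-dominated RSDs of $s'$, then $\mathrm{POWER}_X(s,1)\ge\mathrm{POWER}_X(s',1)$.
2. If $D$ contains a copy of $D'$ and the pair is isolated, then $\mathbb P_X(D)\ge\mathbb P_X(D')$.

**Definition 3.3 (Share).** The *share* of $D$ against $D'$ is
$$\mathrm{share}(D,D')=\inf_X\frac{\mathbb P_X(D)}{\mathbb P_X(D)+\mathbb P_X(D')},$$
taken over priors with positive denominator. The second statement above says that the share is at least $1/2$.

## 4 Deterministic environments can encode Diophantine equations

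**Definition 4.1 (Room).** A *room* is a nonempty finite bipartite graph $G$ with designated left and right sides and no isolated vertices. For $\gamma\in(0,1]$, an edge with left end $x$ and right end $y$ has score $r(x)+\gamma r(y)$. Let $M_G$ be the best score and let $F_G(t)=\Pr[M_G\le t]$.

**Definition 4.2 (Ring).** The *ring* on rooms $H_1,\dots,H_b$ is a deterministic MDP whose states are their vertices and one entrance. From the entrance, the agent moves to any left vertex of $H_1$. From a left vertex, it crosses any incident edge. From a right vertex, it moves to any left vertex of the cyclically next room. A *tour* chooses one edge in each room and repeats those choices forever.

Each lap crosses one edge per room, and the choices do not constrain one another. Almost surely each room has a unique best edge. The tour of best edges then gives the unique optimal visit distribution when $\gamma<1$, and the unique optimal RSD when $\gamma=1$. In particular,
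$$\mathrm{POWER}_X(\text{entrance},1)=\frac1{2b}\sum_j\mathbb E\,M_{H_j}.\tag{1}$$

For a case study, take the *coin room*, which is the path $x_1-y_1-x_2-y_2$. Let $c=x_1y_1$ and $c'=x_2y_1$. Put $a=r(x_1)-r(x_2)$ and $b=r(y_1)-r(y_2)$. These are independent, identically distributed and symmetric. Edge $c'$ is best when $a<0<b$. Edge $c$ is best when $a>0$ and $a+\gamma b>0$. Hence, for every prior,
$$\Pr[c'\text{ is best}]=\tfrac14,\qquad \Pr[c\text{ is best}]=\tfrac14+\tfrac14\Pr[\,|a|>\gamma|b|\,]\ge\tfrac38.\tag{2}$$
Swapping $x_1$ and $x_2$ exchanges the two tours, but their optimality probabilities differ. So isolation cannot simply be omitted, even with five states. Larger rooms can do much more.

**Proposition 4.3 (Rooms detect integer roots).** An algorithm maps each integer polynomial $f$ to rooms $G_1,\dots,G_h,G'_1,\dots,G'_h$ with the following properties. Fix any $\gamma\in(0,1]$ and write
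$$\Delta_X(t)=\sum_{i=1}^h\big(F_{G_i}(t)-F_{G'_i}(t)\big).$$

1. If $f$ has no root in the natural numbers, then $\Delta_X(t)\ge0$ for every prior $X$ and every $t$.
2. If $f$ has such a root, then $\int\Delta_X(t)\,dt<0$ for some prior $X$.
3. If $f$ has such a root, then $\mathbb E\,\Delta_X(x+\gamma y)<0$ for some prior $X$, where $x,y\sim X$ are independent.

The rooms are disjoint unions of edges and even cycles. The witnessing priors encode a root in the probabilities of a few rare, extreme rewards.

## 5 No algorithm compares POWER across all priors

**Theorem 5.1 (POWER comparisons are undecidable).** Given a deterministic MDP and states $s,s'$, it is undecidable whether
$$\mathrm{POWER}_X(s,1)\ge\mathrm{POWER}_X(s',1)\quad\text{for every prior }X.$$
For each fixed $\epsilon>0$, this remains true when we are given an involution $\phi$ that maps every element of $\mathrm{RSD}(s')$ to within $\ell_1$ distance $\epsilon$ of $\mathrm{RSD}(s)$.

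For each fixed $\gamma\in(0,1)$, the corresponding problem is undecidable for MDPs whose only random transitions leave $s$ and $s'$.

Adding a state whose two actions lead to $s$ and $s'$ turns this into a statement about which action seeks more POWER. At $\epsilon=0$, the answer is always yes by the result of Turner et al. Thus their guarantee for exact copies becomes an undecidable question at every positive tolerance.

## 6 Overlapping outcomes make optimality tendencies undecidable

### 6.1 One transposition suffices in deterministic environments

**Theorem 6.1 (Optimality comparisons are undecidable).** Given a deterministic MDP and sets $D,D'\subseteq\mathrm{RSD}(s)$ with $D=\phi\cdot D'$ for a transposition $\phi$, it is undecidable whether $\mathbb P_X(D)\ge\mathbb P_X(D')$ for every prior $X$. For each fixed $\gamma\in(0,1)$, the same holds for the optimality probabilities of sets of discounted visit distributions.

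**Corollary 6.2 (Neither criteria nor testing can be complete).** Consider the deterministic $\gamma=1$ problem in either theorem 5.1 or theorem 6.1.

1. Every recursively enumerable collection of valid instances omits infinitely many valid instances.
2. Every invalid instance is refuted by a histogram prior on $[0,1]$ with equal-width bins. However, no computable function of $|\mathcal S|$ bounds the number of bins needed.

The first item covers any sound, effectively listed family of checkable conditions. It also covers everything provable in a sound, effectively axiomatized theory.

### 6.2 With stochastic transitions, even overwhelming tendencies cannot be recognized

In theorem 6.1, the two probabilities may be nearly equal. One might still hope to recognize lopsided comparisons.

**Theorem 6.3 (The share cannot be approximated).** Given an integer $K\ge2$ and a Turing machine, one can compute an MDP and sets $D,D'\subseteq\mathrm{RSD}(s)$, exchanged by a transposition, such that:

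1. if the machine never halts, then $\mathrm{share}(D,D')\ge K/(K+1)$;
2. if the machine halts, then $\mathrm{share}(D,D')\le1/(K+1)$.

The MDP has stochastic transitions and reaches a terminal state from $s$ in two steps. The sets $D$ and $D'$ are the RSDs available after two of the three actions at $s$.

Answering $1/2$ always estimates the share to within $1/2$. By theorem 6.3, no algorithm achieves any fixed smaller error. Isolation changes this completely.

**Proposition 6.4 (Isolation makes the share computable).** Given an MDP, isolated sets $D,D'$ with nonempty union, and rational $\epsilon>0$, one can compute $\mathrm{share}(D,D')$ to within $\epsilon$.

## 7 Discussion

The theorems of Turner et al. use finite checks to certify a statement about infinitely many priors. Stronger criteria can certify more cases, but each effective criterion must miss some. Once outcomes may overlap and transitions may be random, the missed cases include arbitrarily strong tendencies.

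**Future work.** We do not know whether POWER comparisons are decidable for fully deterministic MDPs at a fixed $\gamma\in(0,1)$. We also do not know whether theorem 6.3 holds for deterministic MDPs. In our proof of that theorem, both compared actions are rarely optimal. Natural classes of environments, such as grids, may admit complete criteria.

**Societal impact.** Failure to certify a power-seeking tendency does not establish its absence. Our results concern optimal policies and make no prediction about trained agents.

**Conclusion.** For bounded continuous IID rewards, neither POWER comparisons nor optimality comparisons have an effective characterization, even in finite deterministic environments with average reward.

## References

- J. Acevedo, G. Blekherman, S. Debus, C. Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512, 2023.
- N. Alon, R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A*, 1995.
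- P. Bellec, T. Fritz. On maximizing the probability of a linear inequality between iid random variables. arXiv:2412.15179, 2024.
- L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.
- L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.
- S. Debus, R. Schabert. Hilbert's 17th problem for symmetric functions: undecidability and a counterexample. arXiv:2611.16690, 2026.
- H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 2011.
- Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. arXiv:2302.13675, 2023.
- D. Thorstad. Instrumental convergence and power-seeking. arXiv:2606.08832, 2026.
- A. M. Turner, L. Smith, R. Shah, A. Critch, P. Tadepalli. Optimal policies tend to seek power. *NeurIPS*, 2021.
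- A. M. Turner, P. Tadepalli. Parametrically retargetable decision-makers tend to seek power. *NeurIPS*, 2022.

## Appendix A: Theoretical results

We use the Davis–Putnam–Robinson–Matiyasevich theorem: the set of integer polynomials with no root in the natural numbers is not recursively enumerable (Matiyasevich, 1993).

### A.1 Symmetric functions

For a finite sequence $\mu$, write $p_k=\sum_i\mu_i^k$ for $k\ge1$, and let $e_k$ be the $k$th elementary symmetric function.

**Lemma A.1 (Counting with power sums).** From $f\in\mathbb Z[y_1,\dots,y_l]$ one can compute a rational polynomial $Q$ in the power sums, homogeneous in $\mu$ of some degree $q>0$, such that:

1. if $f$ has no root in $\mathbb N^l$, then $Q\ge0$ on all finite nonnegative sequences;
2. otherwise, $Q(\mu_1,\mu_1,\dots,\mu_\ell,\mu_\ell)<0$ for some positive $\mu_1,\dots,\mu_\ell$.

*Proof.* Put $m=2l$ and
$$g(n)=\big(2^{\deg f}f(n_1/2,\dots,n_l/2)\big)^2+\sum_{j\le l}(n_j^2-2n_{l+j})^2 .$$
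This is a nonnegative integer polynomial. A root of $g$ in $\mathbb N^m$ has $n_1,\dots,n_l$ even, so it gives a root of $f$. Conversely, a root $y$ of $f$ gives the root $n_j=2y_j$, $n_{l+j}=2y_j^2$ of $g$, whose coordinates are all even.

For $1\le j\le m$, let $L_j$ be the Lagrange polynomial that equals $1$ at $j$ and $0$ at the other points of $\{0,\frac12,1,2,\dots,m+1\}$. Let $u(x)=3x^2-2x^3$. Then
$$\operatorname{dist}(u(x),\{0,1\})\le8x^2(1-x)^2\qquad(x\in\mathbb R).$$
For $x\le\frac12$, this follows from $0\le 3-2x\le8(1-x)^2$. The other case follows from $u(1-x)=1-u(x)$. Define
$$N_j=\sum_iu(L_j(\mu_i)),\qquad E=8\sum_{i,j}L_j(\mu_i)^2(1-L_j(\mu_i))^2 .$$
Both are linear combinations of power sums, because $L_j(0)=0$. Rounding each summand of $N_j$ to $0$ or $1$ gives $n\in\mathbb N^m$ with $\|N-n\|_1\le E$.

Let $d=\deg g$, and let $C$ be $d$ times the sum of the absolute coefficients of $g$. Set
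$$Q_0=g(N)-1+CE\,(2+\|N\|_2^2)^d .$$
Suppose $f$ has no root. If $E\ge1$, then clearly $Q_0\ge0$. If $E<1$, every partial derivative of $g$ on the segment from $N$ to $n$ is at most $C(2+\|N\|_2^2)^d$ in absolute value. Since $g(n)\ge1$, again $Q_0\ge0$.

Suppose instead that $n$ is an even root of $g$, and put $n_{m+1}=2$. Take $n_j$ copies of each $j\le m+1$, together with $4\sum_jn_jj(j-1)$ copies of $\frac12$. All multiplicities are even, $Q_0=-1$, and $p_1=p_2>0$.

Finally, let $W\ge1$ bound the degree of $Q_0$ in $\mu$, and put $Q(\mu)=p_2^WQ_0(\mu\,p_1/p_2)$. Expanding shows that $Q$ is a polynomial in the power sums, homogeneous of degree $q=2W$. It has both required properties. ∎

We now compose $Q$ with a filter that suppresses two dominant entries. For a nonnegative sequence $\lambda$, define
$$\chi_i=e_2-e_1\lambda_i+\lambda_i^2,\qquad\psi_i=\lambda_i\chi_i^3,\qquad P(\lambda)=Q(\psi).\tag{3}$$
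Here $\chi_i$ is $e_2$ of the sequence with $\lambda_i$ deleted, so $0\le\chi_i\le e_2$.

The power sums of $\psi$ are polynomials in those of $\lambda$, and hence so is $P$. Multiply $Q$ by a positive integer so that $P$ has integer coefficients. By homogeneity, there is a constant $C_Q$ with
$$|P(\lambda)|\le C_Q\Big(\sum_i\psi_i\Big)^q.\tag{4}$$

### A.2 Rooms and spectra

The function $P$ vanishes at $\lambda=(0)$ and at $\lambda=(1)$. Thus it has no constant term, and its coefficients sum to zero. Write it as a sum of $h\ge1$ monomials minus another $h$ monomials, allowing repetitions.

Associate with $p_{k_1}\cdots p_{k_j}$ the disjoint union of cycles of lengths $2k_1,\dots,2k_j$. A cycle of length two means a single edge. The positive monomials give the rooms $G_i$, and the negative ones give the rooms $G'_i$.

Suppose $X$ has finitely many atoms $v_i$, with masses $w_i$. Fix $t$ and set
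$$A_{ij}=\mathbf 1[v_i+\gamma v_j\le t],\qquad \mathbf K_{ij}=\sqrt{w_iw_j}\,A_{ij}.$$
Let $\lambda$ be the spectrum of $\mathbf K\mathbf K^\top$. Expanding the trace shows that the cycle of length $2k$ has $F(t)=\operatorname{tr}(\mathbf K\mathbf K^\top)^k=p_k(\lambda)$. Since $F$ multiplies over disjoint unions,
$$\Delta_X(t)=P(\lambda).\tag{5}$$
Also, the Cauchy–Binet formula gives
$$e_k(\lambda)=\frac1{k!^2}\,\mathbb E\Big[\det\big(\mathbf 1[x_i+\gamma y_j\le t]\big)_{i,j\le k}^2\Big],\tag{6}$$
where all $x_i,y_j\sim X$ are independent. In particular, $e_1\le1$.

For general $X$ and fixed $t$, the values $F_G(t)$ under the empirical distributions of $X$ converge almost surely to their values under $X$. This is the law of large numbers for bounded V-statistics. Together with (5) and lemma A.1, it proves **item 1 of proposition 4.3**.

**Lemma A.2 (Nearly rank-one thresholds are negligible).** Suppose $X(H)\ge1-\eta$ and the kernel $\mathbf 1[x+\gamma y\le t]$ has rank at most one on $H\times H$. Then $|\Delta_X(t)|\le C_Q\eta^{3q}$.

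*Proof.* First let $X$ have finite support. A $2\times2$ determinant in (6) has absolute value at most one. It vanishes unless one of the four draws lies outside $H$. Hence $e_2\le\eta$ and $\sum_i\psi_i\le e_1e_2^3\le\eta^3$. Apply (4). Empirical approximation gives the general case. ∎

Now suppose that $f$ has a root, and take $\mu_1,\dots,\mu_\ell$ from lemma A.1. On the types $0,1,\dots,2\ell+1$, consider the *staircase*
$$A_{ij}=\mathbf 1[\max(i,j)\text{ is odd}],$$
with masses
$$w_0=(1-\eta)u,\qquad w_1=(1-\eta)(1-u),\qquad w_k=\eta\,\omega_k\quad(k\ge2).$$
Here $u,\eta\in(0,1)$, and $\omega$ is a positive probability vector. Form the symmetric matrix $\mathbf K$ as above, and let $\Pi(u,\eta)$ be the value of $P$ at the spectrum of $\mathbf K^2$.

**Lemma A.3 (Rare types carry the witness).** One can choose $\omega$ so that $\eta^{-2q}\Pi(u,\eta)$ is uniformly bounded and has a negative limit as $\eta\to0$, for each $u\in(0,1)$.

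*Proof.* The inverse of $A$ is symmetric and tridiagonal. Its $(0,0)$ entry is $-1$, its other diagonal entries vanish, and its $(k,k+1)$ entry is $(-1)^k$. To verify this, note that row $1$ minus row $0$ of $A$ is the unit vector at $0$. For $k\ge1$, row $k+1$ minus row $k-1$ is $(-1)^k$ times the unit vector at $k$, taking row $2\ell+2$ to be zero.

Consequently, $\eta\mathbf K^{-1}\to0_{2\times2}\oplus J$ as $\eta\to0$. Here $J$ is tridiagonal, with zero diagonal and off-diagonal entries $(-1)^k(\omega_k\omega_{k+1})^{-1/2}$. Choose
$$\omega_{2j}=c\sqrt{\mu_j}\,R^{j},\qquad\omega_{2j+1}=c\sqrt{\mu_j}\,R^{-j}\qquad(1\le j\le\ell),$$
where $c$ normalizes the sum. As $R\to\infty$, the matrix $cJ$ tends to a direct sum of $2\times2$ blocks with eigenvalues $\pm\mu_j^{-1/2}$. By continuity and homogeneity, we can fix $R$ so that $J$ is invertible and the spectrum $\nu$ of $J^{-2}$ satisfies $Q(\nu)<0$.

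Now let $\eta\to0$. The matrix $\mathbf K^2$ has $2\ell$ eigenvalues of the form $\eta^2(\nu_j+o(1))$. The limit of $\mathbf K$ is supported on types $0,1$, where it has determinant $-u(1-u)$. So the product of the remaining two eigenvalues tends to $u^2(1-u)^2$.

For each small eigenvalue, $\chi_i\to u^2(1-u)^2$. For the two large ones, $\chi_i=O(\eta^2)$, so $\psi_i=O(\eta^6)$. Therefore
$$\eta^{-2q}\Pi(u,\eta)\to(u(1-u))^{6q}\,Q(\nu)<0.$$

For the uniform bound, note that $\sum_i\psi_i\le\sum_i\lambda_i\chi_i=3e_3$. A nonzero $3\times3$ minor of $A$ needs a type $k\ge2$ among its rows and among its columns. Cauchy–Binet therefore gives $e_3=O(\eta^2)$, uniformly in $u$. Apply (4). ∎

**Proof of items 2 and 3 of proposition 4.3.** Let $B=3/\gamma$, $v_k=(-B)^k$, and $I_k=[v_k-1,v_k+1]$ for $2\le k\le2\ell+1$. Suppose $x,y\in[-B,B]\cup\bigcup_kI_k$, with at least one of them in some $I_k$. Let $k$ be the largest such index. Then
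$$(-1)^k(x+\gamma y)\ge\gamma(B^k-1)-(B^{k-1}+1)\ge4.\tag{7}$$
So for $|t|\le2$, all such pairs follow the staircase pattern.

*Item 2.* Put mass $w_k$ at $v_k$ for $0\le k\le 2\ell+1$, with $u=\frac12$. For $t\in[-2,1+\gamma)$, the pairs from $\{v_0,v_1\}=\{1,-B\}$ also follow the staircase pattern. Hence $\Delta_X(t)=\Pi(\frac12,\eta)$ on that interval.

For smaller $t$, the kernel on $\{v_0,v_1\}$ has a zero row. For larger $t$, it is constant. Lemma A.2 applies in both cases. Moreover, $\Delta_X$ vanishes outside a bounded interval independent of $\eta$. Thus
$$\int\Delta_X(t)\,dt=(3+\gamma)\,\Pi(\tfrac12,\eta)+O(\eta^{3q}),$$
which is negative for small $\eta$ by lemma A.3.

For any bounded distribution,
$$\int\Delta_X(t)\,dt=\sum_i\big(\mathbb E M_{G'_i}-\mathbb E M_{G_i}\big).\tag{8}$$
Adding independent uniform noise on $[-\xi,\xi]$ changes each $M_G$ by at most $2\xi$. For small $\xi$, this gives a prior for which (8) is still negative.

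*Item 3.* Define a prior $X_L$ as follows. With probability $\eta\omega_k$, draw uniformly from $I_k$. With probability $1-\eta$, make a *common* draw $-e^{-LU}$, where $U$ is uniform on $(0,1)$. Let $T=x'+\gamma y'$ for independent $x',y'\sim X_L$.

If $x'$ or $y'$ is not common, then $|T|\ge4$ by (7). The kernel is then constant on $[-1,0]^2$, so $|\Delta_{X_L}(T)|\le C_Q\eta^{3q}$.

Otherwise $|T|\le2$. Condition on the uniform parameters of $x'$ and $y'$, and let $\tau$ be their minimum. Consider common draws $x,y$ with parameters $U_1,U_2$. Almost surely, for all large $L$,
$$x+\gamma y\le T\iff\min(U_1,U_2)<\tau .$$
Assign a common draw type $1$ if $U<\tau$, and type $0$ otherwise. The limiting pattern is the staircase with $u=1-\tau$. Bounded convergence gives
$$\limsup_{L\to\infty}\mathbb E\,\Delta_{X_L}(T)\le(1-\eta)^2\,\mathbb E\,\Pi(1-\tau,\eta)+C_Q\eta^{3q}.$$
By lemma A.3 and dominated convergence, the right side divided by $\eta^{2q}$ has a negative limit. Fix $\eta$ small, and then take $L$ large. ∎

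### A.3 Undecidability in deterministic environments

**Proof of theorem 5.1.** Let $s$ be the entrance of a ring on $G'_1,\dots,G'_h$, and let $s'$ be the entrance of a disjoint ring on $G_1,\dots,G_h$. Pad each ring with $p$ single-edge rooms. By (1) and (8),
$$\mathrm{POWER}_X(s,1)-\mathrm{POWER}_X(s',1)=\frac1{2(h+p)}\int\Delta_X(t)\,dt.$$
By proposition 4.3, this is nonnegative for all priors exactly when $f$ has no root.

Let $\phi$ exchange corresponding padding states. Every RSD puts mass $1/(2(h+p))$ on each padding state of its ring. So $\|\phi\cdot d'-d\|_1\le2h/(h+p)$ for all $d\in\mathrm{RSD}(s)$ and $d'\in\mathrm{RSD}(s')$. This is at most $\epsilon$ for large $p$.

For $\gamma<1$, let $s$ move uniformly at random to one of $h$ door states. Door $i$ offers the left vertices of $G'_i$, and all right vertices lead to a shared terminal state. Build $s'$ in the same way from the $G_i$. The POWER difference is $\frac{\gamma(1-\gamma)}h\int\Delta_X(t)\,dt$, so the same conclusion follows. ∎

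**Proof of theorem 6.1.** Build one ring from the following rooms:

- the coin room;
- a selector room consisting of $2h$ disjoint edges;
- each $G_i$ with an extra disjoint edge $\varepsilon_i$;
- each $G'_i$ with an extra disjoint edge $\varepsilon'_i$.

Call a tour *positive* if, for some $i\le h$, it uses selector edge $i$ and edge $\varepsilon_i$. Call it *negative* if, for some $i\le h$, it uses selector edge $h+i$ and edge $\varepsilon'_i$.

Let $D$ consist of the positive tours through $c$ and the negative tours through $c'$. Let $D'=\phi\cdot D$, where $\phi=(x_1\ x_2)$. This exchanges $c$ with $c'$ and preserves all other choices.

Each selector edge is best with probability $1/(2h)$. Edge $\varepsilon_i$ is best in its room with probability $\mathbb E F_{G_i}(x+\gamma y)$, and likewise for $\varepsilon'_i$. The rooms are independent, so
$$\mathbb P_X(D)-\mathbb P_X(D')=\frac{\Pr[c\text{ is best}]-\Pr[c'\text{ is best}]}{2h}\;\mathbb E\,\Delta_X(x+\gamma y).$$
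The first factor is positive by (2). Apply proposition 4.3. The calculation holds for RSDs at $\gamma=1$ and for visit distributions at $\gamma<1$. ∎

**Proof of corollary 6.2.** Both reductions produce a valid instance exactly when $f$ has no root. So the valid instances are not recursively enumerable, which gives item 1.

For item 2, the sign of either comparison is unchanged by positive affine transformations of reward. We may therefore assume support in $[0,1]$. Both differences are then continuous in total variation, and equal-width histograms are dense among densities. Hence some histogram refutes each invalid instance.

For a fixed number of bins, the difference is a polynomial in the bin masses. Its coefficients are computable rationals, being sums of integrals of affine functions over rational polytopes. Nonnegativity on the simplex is decidable by Tarski's theorem. A computable bound on the number of bins would therefore decide the problem. ∎

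### A.4 Inapproximability of the share

Notation in this subsection is local. We use the following result.

**Theorem A.4 (Bowen et al., 2024, theorems 7.3 and 7.4; Bowen et al., 2025).** From a Turing machine one can compute a finitely generated free group, a ball $W$ about its identity $\iota$, a family $\mathcal G$ of subsets of $W$, and a rational $\alpha\in(0,1)$, with the following property. Call a point $v$ of a right action *good* if $\{w\in W:vw=v\}\in\mathcal G$.

1. If the machine halts, there are nonempty finite actions whose fraction of good points is arbitrarily close to $1$.
2. Otherwise, that fraction is at most $1-\alpha$ in every nonempty finite action.

The cited papers state this as a computable gap in the sofic value of a subgroup test. To obtain our form, let $W$ contain all queried words, and call a point good when its stabilizer passes every challenge of positive probability.

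Let $n=|W|$. Assign the numbers $2^i/(2^n-1)$, for $0\le i<n$, to weights $(c_w)_{w\in W}$. These weights sum to one and have distinct subset sums. For $\delta\in(0,1)$, write $a\approx b$ when $|a-b|<\delta$.

**Definition A.5 (Records and consistency).** A *record* is a tuple $(x,y)\in(0,1)^W\times(2,3)^n$ such that
$$y_j\approx y_1\ \text{ for all }j,\qquad y_1\approx2+\sum_wc_wx_w,\qquad\{w:x_w\approx x_\iota\}\in\mathcal G .$$
A subset of $(0,3)$ is *consistent* if $\approx$ is transitive on it, and any two records with entries in it satisfy
$$x_\iota\approx x'_\iota\iff y_1\approx y'_1,\qquad x_w\approx x'_{w'}\iff x_{wg}\approx x'_{w'g}.\tag{9}$$
The second condition ranges over generators $g$ and words with $w,w',wg,w'g\in W$.

For a distribution $Z$ on $(0,3)$, define three probabilities over independent draws:

- $\rho$, that $2n$ draws form a record;
- $\kappa$, that $2n$ draws form a *collision*, meaning that each is $\approx$ the first;
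- $\beta$, that $4n$ draws form an inconsistent set.

**Lemma A.6 (Consistent distributions have few records).** Suppose the machine never halts, and put $\theta=\alpha^2/(32n)$. If $Z$ has finite consistent support, then $2\rho\le(1-\theta)\kappa$.

*Proof.* Partition the support into $\approx$-classes and put $a(C)=Z(C)^{2n}$. Then $\kappa=\sum_Ca(C)$. Replacing the entries of records by their classes gives a set $\mathcal R$ of tuples $((C_w)_w,Y)$. By (9) and the connectedness of $W$, any one coordinate of such a tuple determines all the others.

Let $\mathcal V$ be the set of classes meeting $(0,1)$, and let $S$ be their total $a$-weight. Let $S'$ be the total $a$-weight of the classes meeting $(2,3)$. Since $\delta<1$, no class meets both intervals, so $S+S'\le\kappa$.

For each tuple in $\mathcal R$, let AM, GM and MIN be the arithmetic mean, geometric mean and minimum of $(a(C_w))_{w\in W}$. Sums below run over $\mathcal R$. Each coordinate map is injective, so $\sum\mathrm{AM}\le S$.

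By (9), each generator $g$ defines a partial injection $C_w\mapsto C_{wg}$ on $\mathcal V$. For $\tau>0$, restrict these injections to $\mathcal V_\tau=\{C\in\mathcal V:a(C)>\tau\}$ and extend them to permutations of $\mathcal V_\tau$. This defines an action of the free group.

If a tuple has $\mathrm{MIN}>\tau$, then $C_\iota w=C_w$ for all $w\in W$, so $C_\iota$ is good. Hence there are at most $(1-\alpha)|\mathcal V_\tau|$ such tuples. Integrating over $\tau$ gives $\sum\mathrm{MIN}\le(1-\alpha)S$.

We claim that $\sum\mathrm{GM}\le(1-2\theta)S$. This is immediate if $\sum\mathrm{AM}\le(1-\alpha/2)S$. Otherwise, use
$$\mathrm{AM}-\mathrm{GM}\ge\tfrac1n\big(\sqrt{\mathrm{AM}}-\sqrt{\mathrm{MIN}}\big)^2.$$
This inequality follows by replacing the largest and smallest entries with their geometric mean and applying AM–GM. The reverse triangle inequality in $\ell_2$ then yields
$$\sum(\mathrm{AM}-\mathrm{GM})\ge\frac Sn\Big(\sqrt{1-\alpha/2}-\sqrt{1-\alpha}\Big)^2\ge\frac{\alpha^2S}{16n},$$
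which proves the claim. Finally, Cauchy–Schwarz gives
$$\rho\le\sum Z(Y)^n\prod_wZ(C_w)=\sum\sqrt{a(Y)\,\mathrm{GM}}\le\sqrt{(1-2\theta)SS'}\le(1-\theta)\frac\kappa2 .\qquad∎$$

**Lemma A.7 (Amplification for arbitrary distributions).** From $K,n,\alpha$ one can compute integers $k\ge2$ and $\Lambda\ge1$ with the following property. If the machine never halts, then for every $Z$ and $\delta$,
$$\kappa^k+\Lambda\beta\ge K^2(2\rho)^k .$$

*Proof.* Draw $N\ge4n$ samples from $Z$. Every inconsistent set has an inconsistent subset of size at most $4n$, and supersets remain inconsistent. So the sample is inconsistent with probability at most $N^{4n}\beta$. When it is consistent, lemma A.6 applies to its empirical distribution.

Among $2n$ uniformly drawn sample indices, a repetition has probability at most $2n^2/N$. The expected empirical values of $\rho$ and $\kappa$ therefore differ from their true values by at most $2n^2/N$. Taking expectations gives
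$$2\rho-(1-\theta)\kappa\le6n^2/N+2N^{4n}\beta.\tag{10}$$

Choose $k\ge4n+1$ with $(1+\theta)^k\ge K^2$. If $\kappa\ge2(1+\theta)\rho$, the claim follows. Otherwise $\rho>0$, and the left side of (10) is at least $2\theta^2\rho$. Take $N=\lceil6n^2/(\theta^2\rho)\rceil\le7n^2/(\theta^2\rho)$. Then
$$\beta\ge c\,\rho^{4n+1},\qquad c=\frac{\theta^2}2\Big(\frac{\theta^2}{7n^2}\Big)^{4n}.$$
With $\Lambda=\lceil4^k/c\rceil$, we obtain $\Lambda\beta\ge(4\rho)^k\ge K^2(2\rho)^k$. ∎

**Proof of theorem 6.3.** We define two events, compare their probabilities, and then realize them in an MDP.

*The events.* Take three *frame* variables $r_1,r_2,r_3$, then $b=2nk$ *data* variables, then $J=1+\Lambda+K2^k$ *selector* variables. All are IID from $X$.

When $r_1<r_2$, let $z$ be the affine map with $z(r_1)=10$ and $z(r_2)=20$. Call the draw *valid* if $r_1<r_2$, the number $\delta=z(r_3)-30$ lies in $(0,1)$, and $z$ maps every data variable into $(0,3)$. Apply $z$ to the data and split them into $k$ blocks of length $2n$. Let $j$ be the index of the largest selector variable.

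- $E^+$ is the event that the draw is valid and one of two things happens: $j=1$ and every block is a collision, or $2\le j\le\Lambda+1$ and the first $4n$ data are inconsistent.
- $E^-$ is the event that the draw is valid, $j>\Lambda+1$, and every block is a record.

Conditional on the frame and on validity, the transformed data are IID from some $Z$, and $j$ is uniform and independent of them. The conditional probabilities of $E^+$ and $E^-$ are
$$(\kappa^k+\Lambda\beta)/J\qquad\text{and}\qquad K(2\rho)^k/J.\tag{11}$$

*The machine never halts.* Lemma A.7 and (11) give $\Pr[E^+]\ge K\Pr[E^-]$ for every prior.

*The machine halts.* Take a finite action on a set $V$, with a fraction $\pi$ of good points. Choose numbers $x_v\in(0,1)$ that are linearly independent over $\mathbb Q$, and put $y_v=2+\sum_wc_wx_{vw}$. Linear independence and distinct subset sums show that $y_v=2+\sum_wc_wx_{u_w}$ only when $u_w=vw$ for all $w$. In particular, the $y_v$ are distinct.

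Let $Z_0$ be uniform on these $2|V|$ numbers. Choose $\delta_0\in(0,1)$ smaller than half of every nonzero difference tested by definition A.5 on them. The support is then consistent, and there is exactly one record for each good point. Hence $\beta=0$ and $2\rho=\pi\kappa>0$.

Define a prior by choosing a *center* and adding noise. With probability $\eta$, draw the center from $Z_0$. Otherwise, choose it uniformly from the markers $10$, $20$ and $30+\delta_0$. Then add $\xi e^{-LU}$, with $U$ uniform on $(0,1)$ and $\xi>0$ small and fixed.

Validity requires $r_1<r_2<r_3$ and $(r_3-r_2)/(r_2-r_1)\in(1,1.1)$. There are four cases for the frame.

1. *The centers are the three markers, in order.* On the support, $z$ is within $O(\xi)$ of the identity, and $\delta=\delta_0+O(\xi)$. For small $\xi$, the draw is valid exactly when all data centers come from $Z_0$, and all tests agree with those on the centers. This case has probability $((1-\eta)/3)^3\eta^b$, and (11) applies with the statistics of $Z_0$.
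2. *Some frame center comes from $Z_0$.* Then the center of $r_1$ does. Validity puts every data variable below $r_1$, so their centers do too. This has probability at most $\eta^{b+1}$.
3. *All centers are markers, and exactly two agree.* The ratio of gaps is $O(\xi)$ or $\Omega(1/\xi)$, so the draw is invalid.
4. *All centers are the same marker.* The ratio of the ordered gaps tends to infinity almost surely as $L\to\infty$. The probability of validity tends to zero.

Let $L\to\infty$ and then $\eta\to0$. The first case dominates, so $\Pr[E^-]/\Pr[E^+]\to K\pi^k$. Since $\pi$ can be arbitrarily close to one,
$$\inf_X\frac{\Pr[E^+]}{\Pr[E^+]+\Pr[E^-]}\le\frac1{K+1}.$$

*The MDP.* After clearing the denominator $r_2-r_1$, both events are determined, up to null sets, by the signs of finitely many nonzero rational linear forms $\ell_1,\dots,\ell_p$. Every test is translation invariant, so the coefficients of each form sum to zero. Let $\Sigma^+$ and $\Sigma^-$ be the realizable sign vectors in $\{\pm1\}^p$ describing $E^+$ and $E^-$. These can be listed by linear programming.

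Create one terminal state per variable. For small rational $\zeta>0$, each
$$d_\sigma=\text{uniform}+\zeta\sum_i\sigma_i\ell_i,\qquad\sigma\in\{\pm1\}^p,$$
is a probability vector on these states. For almost every $r$, the unique maximizer of $d_\sigma^\top r$ has $\sigma_i=\operatorname{sign}(\ell_i^\top r)$.

Add terminal states $t_1,t_2$, and on them define the lotteries $c=(\frac23,\frac13)$, $c'=(\frac13,\frac23)$ and $c''=(0,1)$. Each of $c$ and $c''$ is best with probability $\frac12$, while $c'$ almost surely is not. The available outcomes are the averages of some $d_\sigma$ with one of $c,c',c''$. Put
$$D=\Big\{\tfrac{d_\sigma+c}2:\sigma\in\Sigma^+\Big\}\cup\Big\{\tfrac{d_\sigma+c'}2:\sigma\in\Sigma^-\Big\},\qquad D'=(t_1\ t_2)\cdot D.$$

The three actions at $s$ lead to states whose actions offer, respectively, the lotteries in $D$, those in $D'$, and the remaining ones. Then $\mathbb P_X(D)=\frac12\Pr[E^+]$ and $\mathbb P_X(D')=\frac12\Pr[E^-]$. Both claims follow. ∎

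### A.5 Computability under isolation

**Proof of proposition 6.4.** Let $n=|\mathcal S|$ and $N\ge n^2$. Call $z\in\mathbb R^N$ *generic* if its coordinates are distinct and no two distinct RSDs tie under any injective assignment of those coordinates to states. Let $U_D(z)$ be the fraction of such assignments whose optimal RSD lies in $D$.

Suppose the states supporting $D\cup D'$ receive the highest rewards. By isolation, the optimal RSD then lies in $D\cup D'$. This happens for at least a $2^{-n}$ fraction of assignments, so $U_D+U_{D'}\ge2^{-n}$. Define
$$\sigma_N=\min_{z\text{ generic}}\frac{U_D(z)}{U_D(z)+U_{D'}(z)}.$$
The ratio is constant on each cell of a finite rational hyperplane arrangement. Hence $\sigma_N$ is computable.

For any prior $X$, a draw $z\sim X^N$ is almost surely generic, and $\mathbb E\,U_D(z)=\mathbb P_X(D)$. Taking expectations in $U_D\ge\sigma_N(U_D+U_{D'})$ shows that the share is at least $\sigma_N$.

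Conversely, take a minimizing $z$, and let $X$ be uniform on sufficiently small equal intervals about its coordinates. Two of the $n$ rewards fall in the same interval with probability $q\le n^2/(2N)\le\frac12$. Conditional on this not happening, the optimality probabilities are $U_D(z)$ and $U_{D'}(z)$. Therefore
$$\sigma_N\le\mathrm{share}(D,D')\le\sigma_N+\frac{2^nq}{1-q}\le\sigma_N+\frac{2^nn^2}N.$$
Take $N\ge2^nn^2/\epsilon$. ∎
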